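\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\alg}{\mbox{\textit{Phase-VFL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Hybrid Differentially Private\\ Learning on Vertically Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal excess risk of logistic, Poisson and least squares regression when the features of $n$ records are split among $m$ parties, the messages are $(\epsilon,\delta)$-differentially private, and the model weights are jointly differentially private. For fixed $m$, bounded data and weights, worst-case dimension, and a ridge parameter $\lambda$ that may be zero, the rate is $\Theta(\min\{1/\sqrt N,\,1/(\lambda N)\})$ under mild conditions on $n$ and $\delta$. The effective sample size is $N=n\epsilon^{2(m-1)}$ for logistic and Poisson regression and $N=n\epsilon^2$ for least squares. No logarithmic factor is lost. The upper bound comes from \alg, a protocol without cryptography in which each party sends at most two bits per record. It replaces the utility bound of Wang et al.\ (2020), which does not tend to zero with $n$. The lower bound holds for any number of rounds and any reuse of records. It rests on a new Fisher information inequality for multi-party protocols, which also extends a recent two-message lower bound for vertical linear regression to unrestricted interaction.
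\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), several organizations hold different attributes of the same individuals and wish to fit one model to all of them. This differs from the horizontal setting, where each participant owns complete records and can compute a gradient alone. In VFL, even the gradient of a generalized linear model (GLM) on one record depends on every party. The parties must therefore exchange per-record intermediate results (IRs), and these have to be protected.

Wang et al.~\cite{wang} proposed to protect them with differential privacy (DP) in place of encryption. Their framework, HDP-VFL, asks for a hybrid guarantee: DP for the IRs and joint differential privacy (JDP) for the weights. Their utility theorem bounds the excess empirical risk after $T$ iterations by
\begin{equation}\label{eq:old}
O\Bigl(\Bigl[k\sqrt{\beta/T}+2S\sqrt{T/\beta}\,\sqrt{\log(1.25/\delta)}/\epsilon\Bigr]^2\Bigr).
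\end{equation}
Here $k$ bounds the weights, $\beta$ is the smoothness, and the sensitivity term $S$ is at least a positive constant determined by $k$ and the loss.

The existing theory has several gaps. The expression in \eqref{eq:old} is at least $8kS\sqrt{\log(1.25/\delta)}/\epsilon$ for every $T$, so it does not show that more data help. Auddy, Cai and Chakraborty~\cite{acc} recently obtained rates that are optimal up to logarithms, but for linear regression, two parties, and protocols that exchange two messages about each block of records and then discard it. Their results do not say what a nonlinear loss costs, what further parties cost, or whether returning to the same records can help.

We make three contributions. First, we give a protocol with the hybrid guarantee for any number of parties, whose excess risk tends to zero at a dimension-free rate for every smooth convex GLM loss (Theorems~\ref{th:priv} and~\ref{th:util}). For two-party logistic regression, the main example of~\cite{wang}, the rate is $O(\min\{1/(\epsilon\sqrt n),1/(\lambda\epsilon^2n)\})$. Second, we prove an information inequality for arbitrary interactive DP protocols among any number of parties (Lemma~\ref{lem:fisher}). Third, we use it to show that our rates are optimal up to constants (Theorems~\ref{th:low} and~\ref{th:main}). Each additional party multiplies the sample complexity of logistic regression by order $\epsilon^{-2}$, while for least squares the power of $\epsilon$ does not change.

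\section{Related Works}
\textbf{Privacy-preserving VFL:}
Xu et al.~\cite{xu} and Hu et al.~\cite{hu} combine DP with cryptographic computation and polynomial approximations of the logistic loss. Like~\cite{wang}, we study privacy without cryptography. The closest work is~\cite{acc}. For two parties with $d$ well-conditioned sub-Gaussian covariates each, it shows that the squared estimation error of linear regression is $d/(n\epsilon^2)$, up to a factor $\log^5 n\log^2(1/\delta)$, within the two-message protocols described above. It builds on the study of a single correlation in~\cite{cac}. Our main theorem uses the bounded-norm setting of~\cite{wang}. Unlike~\cite{acc}, it covers nonlinear losses, misspecified models, any number of parties and all protocols, and it has no logarithmic gap. Corollary~\ref{cor:gauss} also removes the restriction on protocols from the above lower bound in the Gaussian model. We do not treat unequal budgets, which~\cite{acc} does.

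\textbf{Lower bounds for distributed DP:}
McGregor et al.~\cite{mcgregor} proved that two-party inner products require error $\tilde\Omega(\sqrt n)$. Kairouz et al.~\cite{kov} showed that randomized response is optimal when each party holds a single bit. Amorino and Gloter~\cite{ag} found an effective sample size involving the product of the squared budgets when each attribute of each record passes through its own local channel. Our parties may instead process all their records together and repeatedly. Hadar et al.~\cite{hadar} bound what an interactive two-party protocol learns about a correlation by its information cost, which offers another route to two-party bounds. The main difficulty here is the case of three or more parties. We follow posterior moments along the protocol as martingales, as Girish et al.~\cite{girish} do for two-party communication. To our knowledge, the matrix potential we use and the resulting inequality are new.

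\textbf{Private optimization:}
Our protocol combines randomized response, random Fourier features~\cite{rr}, regularized dual averaging~\cite{xiao} and anytime online-to-batch conversion~\cite{cutkosky}. The last was used for central DP in~\cite{ztc}. Perturbing the iterates of an online learner goes back to~\cite{jkt}, and the dimension-free effect of Gaussian noise on a GLM to~\cite{jt}.

\section{Preliminaries}
This section fixes the model.

\textbf{Vertical Federated Learning.}
There are $m\ge2$ parties and $n$ aligned records $(x_i,y_i)$, with $x_i=(x_i^1,\dots,x_i^m)$ and $x_i^j\in\R^{d_j}$, $d_j\ge1$. The dataset $D^j$ of party $j$ consists of the blocks $x_i^j$. Party~$1$, the active party, also holds the labels. The objective is
\[
\calL(w)=F(w)+g(w),\qquad F(w)=\E_{(x,y)\sim P}\,\ell(\ip xw,y),\qquad g(w)=\sum_{j=1}^m g_j(w^j),
\]
on $\calW=\{w:\|w^j\|\le k\text{ for all }j\}$, where $\|\cdot\|$ is the Euclidean norm. In the \emph{empirical setting}, which is that of~\cite{wang}, the dataset is arbitrary and $P$ is its empirical law. In the \emph{population setting} the records are i.i.d.\ from $P$. The excess risk of an output $\hat w\in\calW$ is $\calE=\E\calL(\hat w)-\min_{\calW}\calL$.

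\textbf{Protocols.}
A protocol runs for an arbitrary finite number of steps. The transcript $\Pi$ consists of the public coins and all messages. At each step the transcript so far determines a speaker, who broadcasts a function of its data, its private coins and that transcript. The \emph{view} of party $j$ consists of $\Pi$, $D^j$ and its private coins. Party $j$ computes $\hat w^j$ from its view and keeps it.

\textbf{Differential Privacy.}
Two inputs are \emph{$j$-adjacent} if they differ only in party $j$'s part of one record.

\begin{definition}[DP~\cite{dr}]
A random output $O$ is $(\epsilon,\delta)$-DP for party $j$ if $\mathbb P_D(O\in\mathcal S)\le e^\epsilon\,\mathbb P_{D'}(O\in\mathcal S)+\delta$ for all $j$-adjacent $D,D'$ and all measurable $\mathcal S$.
\end{definition}

\begin{definition}[Hybrid privacy]
A protocol is $(\epsilon,\delta)$-hybrid private if, for each $j$, the transcript together with all weights computed by the parties other than $j$ is $(\epsilon,\delta)$-DP for party $j$.
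\end{definition}

This implies both guarantees in~\cite{wang}, namely DP of the IRs and JDP~\cite{kearns} of the weights. It protects each party against the coalition of all the others. Throughout, $0<\epsilon\le1$, $0<\delta<1$, $\Lambda=1+\log(1/\delta)$, and $1/\lambda=\infty$ if $\lambda=0$.

\section{\alg}
This section describes the protocol. Write $h=\partial\ell/\partial\theta$ for the derivative of $\ell(\theta,y)$. The constants $L,\beta,k_y,\lambda$ are defined in Section~\ref{sec:theory}.

\subsection{Algorithms}
Substituting a noisy inner product into a nonlinear $h$ creates a bias that averaging cannot remove. We therefore ask for IRs from which $h$ itself can be estimated.

\begin{definition}[IR scheme]\label{df:ir}
Let party $j$ hold $u^j\in[-2k,2k]$, and let party $1$ also hold $y$. In an IR scheme, a public random variable is drawn and each party broadcasts a symbol $\zeta^j$. Given the public variable, changing party $j$'s input changes the probability of each value of $\zeta^j$ by a factor at most $e^{\epsilon/2}$. Party $j$ then computes $\hat h^j$ deterministically from its input, the public variable and the symbols. The scheme has bound $G$, where $G\ge(L+\beta k)/\epsilon$, if for all $j$ and all inputs
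\[
|\hat h^j|\le G\ \text{ always},\qquad \bigl|\E\hat h^j-h(u^1+\dots+u^m,y)\bigr|\le G/\sqrt n .
\]
\end{definition}

There is a second source of leakage. A record influences its owner's weights, and through them all later IRs. Algorithm~\ref{alg:main} blocks this by computing IRs from a running average of perturbed weights. Its parameters are
\begin{gather*}
T=\lceil n/2\rceil,\qquad A_t=\frac{t(t+1)}2,\qquad
\alpha=\min\Bigl\{\frac{kG}{\sqrt T},\frac{G^2}{\lambda T}\Bigr\},\\
\eta=\frac{k^2}{\alpha T^2},\qquad
\Delta^2=\frac{18k\alpha\sqrt T}{G},\qquad
\sigma=\frac{4\Delta\sqrt\Lambda}{\epsilon}.
\end{gather*}

\begin{algorithm}[htb]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Datasets $D^1,\dots,D^m$ and an IR scheme with bound $G$.
\STATE Publicly draw $i_1,\dots,i_T$ uniformly without replacement from $\{1,\dots,n\}$.
\FOR{$t=1,\dots,T$, at each party $j$}
\STATE $z_t^j=\arg\min_{\|z\|\le k}\bigl\{\sum_{s<t}s\ip{q_s^j}{z}+A_tg_j(z)+\|z\|^2/(2\eta)\bigr\}$.
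\STATE Privately draw $\xi_t^j\sim\mathcal N(0,I)$. Set $\tilde z_t^j=z_t^j+\sigma\xi_t^j$ and $\tilde v_t^j=A_t^{-1}\sum_{s\le t}s\tilde z_s^j$.
\STATE Let $u_t^j$ be $\ip{x_{i_t}^j}{\tilde v_t^j}$ clipped to $[-2k,2k]$.
\STATE Run the IR scheme on $u_t^1,\dots,u_t^m,y_{i_t}$ with fresh coins. Set $q_t^j=\hat h_t^jx_{i_t}^j$.
\ENDFOR
\STATE Party $j$ keeps $\hat w^j=A_T^{-1}\sum_{t\le T}tz_t^j$.
\end{algorithmic}
\end{algorithm}

\subsection{Examples of IR Schemes}\label{sec:ex}
Let $\tau_0=\tanh(\epsilon/4)$. To release a complex number $\varphi$ with $|\varphi|\le1$, a party sends $\zeta\in\{1,\mathrm i,-1,-\mathrm i\}$ with probability
\begin{equation}\label{eq:rr}
\tfrac14\bigl(1+\tau_0\operatorname{Re}(\bar\zeta\varphi)\bigr).
\end{equation}
Suppose $h(\theta,y)=\sum_\nu c_\nu(y)e^{\mathrm i\omega_\nu\theta}$ for $|\theta|\le2mk$. Put $H_\nu=\sup_y|c_\nu(y)|$ and $H=\sum_\nu H_\nu$. Draw $\nu$ publicly with probability $H_\nu/H$. The parties release
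\[
\varphi^1=c_\nu(y)e^{\mathrm i\omega_\nu u^1}/H_\nu,\qquad \varphi^j=e^{\mathrm i\omega_\nu u^j}\quad(j\ge2)
\]
through \eqref{eq:rr}, and party $j$ computes
\begin{equation}\label{eq:est}
\hat h^j=H\operatorname{Re}\Bigl(\varphi^j\prod_{l\ne j}\frac{2\zeta^l}{\tau_0}\Bigr).
\end{equation}
Each party uses its own phase exactly, so only $m-1$ factors are noisy.

\begin{lemma}[IR schemes]\label{lem:ir}
Let $B=2mk+k_y$ and $G_0=2(L+2\beta B)(9/\epsilon)^{m-1}$. There are IR schemes with two-bit symbols and the following bounds.
\begin{enumerate}
\item[(a)] $G=G_0$ if there are two labels, or $h(\theta,y)=f(\theta)+c(y)$, or $h(\theta,y)=f(\theta-y)$. This includes the logistic, squared hinge, Poisson and Huber losses.
\item[(b)] $G=G_0(1+\log n)$ for every loss satisfying the assumptions of Section~\ref{sec:theory}.
\item[(c)] $G=9m(2k+k_y)/\epsilon$ for the least squares loss $(\theta-y)^2/2$.
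\end{enumerate}
\end{lemma}
Lemma~\ref{lem:ir} is proved in Appendix~\ref{pf:ir}.

\section{Theoretical Analyses}\label{sec:theory}
We state the assumptions, then the privacy and utility of Algorithm~\ref{alg:main}, and then the lower bounds.

\textbf{\emph{Variable spaces.}} All records satisfy $\|x\|\le1$ and $|y|\le k_y$. The privacy proof uses only $\|x^j\|\le1$ and $|y|\le k_y$, which each party can enforce alone. We write $K=\sqrt m\,k$ for the radius of $\calW$.

\textbf{\emph{Properties of objective functions.}} For every $y$, the loss $\ell(\cdot,y)$ is convex, $|h(\cdot,y)|\le L$, and $h(\cdot,y)$ is $\beta$-Lipschitz. It is enough that this hold on $[-2mk,2mk]$: we then continue $\ell$ linearly outside that interval, which leaves $\calL$ unchanged on $\calW$. Each $g_j$ is continuous and $\lambda$-strongly convex for some $\lambda\ge0$. Ridge, $\ell_1$ and elastic net penalties are allowed, as is $g=0$.

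\subsection{Privacy Guarantees}
\begin{lemma}[$\ell_2$-sensitivity of the weights]\label{lem:sens}
Fix the public coins, all symbols, and $\tilde z_1^j,\dots,\tilde z_T^j$. The iterates $z_t^j$ and $z_t'^j$ computed from them on two $j$-adjacent inputs satisfy $\sum_{t\le T}\|z_t^j-z_t'^j\|^2\le\Delta^2$.
\end{lemma}

\begin{theorem}[DP and JDP]\label{th:priv}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-hybrid private.
\end{theorem}
The proofs are in Appendices~\ref{pf:sens} and~\ref{pf:priv}. Half of the budget pays for the one IR computed from a record. The other half pays for that record's effect on all later IRs.

\subsection{Utility Analyses}
The next lemma controls the bias from sampling without replacement. It is a standard type of estimate; compare~\cite{shamir,fss}.

\begin{lemma}[Gradient error]\label{lem:unif}
Let $\hat F$ be the average loss on $p$ records, drawn i.i.d.\ from $P$ or without replacement from a dataset with empirical law $P$. For every fixed vector $e$,
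\[
\E\sup_{v\in\calW}\|\nabla\hat F(v+e)-\nabla F(v+e)\|^2\le17(L+\beta K)^2/p .
\]
\end{lemma}

\begin{theorem}[Utility]\label{th:util}
There is an absolute constant $C$ such that, in both settings and in every dimension, Algorithm~\ref{alg:main} satisfies
\[
\calE\le Cm\,\min\Bigl\{\frac{kG}{\sqrt n},\frac{G^2}{\lambda n}\Bigr\}\Bigl(1+\frac{\Lambda}{\epsilon\sqrt n}\Bigr).
\]
\end{theorem}
The proofs are in Appendices~\ref{pf:unif} and~\ref{pf:util}. Once $n\epsilon^2\ge\Lambda^2$, the rate does not depend on $\delta$.

\subsection{Lower Bounds}
The lower bounds use only privacy of the transcript. For $r\ge2$ define
\[
\tau=\tanh(\epsilon/2),\qquad \gamma_r=6r^2\bigl(\tau^{2(r-1)}+r\delta\bigr),\qquad \chi(b)=b^1\cdots b^r\quad(b\in\{\pm1\}^r).
\]
In the next two lemmas, each party $j\le r$ holds $X^j\in\{\pm1\}^p$, and any other parties have fixed data. The transcript is $(\epsilon,\delta)$-DP for each $j\le r$. We write $X_i=(X_i^1,\dots,X_i^r)$ and let $V$ be the view of party~$1$.

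\begin{lemma}[Information inequality]\label{lem:fisher}
If all the bits are independent and uniform, then for every $c\in\R^p$,
\[
\E\Bigl[\Bigl(\E\Bigl[\sum_{i=1}^pc_i\chi(X_i)\Bigm|V\Bigr]\Bigr)^2\Bigr]\le\gamma_r\|c\|^2 .
\]
\end{lemma}

Let $P_\rho(b)=2^{-r}(1+\rho\chi(b))$ on $\{\pm1\}^r$. For $c=(1,\dots,1)$, the left side above is the Fisher information in $V$ about $\rho$ at $\rho=0$. The next lemma passes to nonzero $\rho$.

\begin{lemma}[Testing]\label{lem:test}
Let $\mathbb P_\rho$ denote probability when the rows $X_i$ are i.i.d.\ from $P_\rho$. For $0\le\rho\le1/2$ and every event $\mathcal A$ determined by $V$, we have $|\mathbb P_\rho(\mathcal A)-\mathbb P_{-\rho}(\mathcal A)|\le2\rho\sqrt{\gamma_rp}$.
\end{lemma}

A loss with a nonzero $r$-th derivative forces the parties to solve many such testing problems.

\begin{theorem}[Lower bound]\label{th:low}
Let $2\le r\le m$. Suppose that for some label $y_0$ the function $\psi=\ell(\cdot,y_0)$ is real analytic near $0$, that $\psi'(0)\ne0$ and $\psi''(0)>0$, and that $\psi^{(r)}$ is not identically zero near $0$. Then there are $c_0,\lambda_0,\epsilon_0>0$, depending only on $\ell,m,k$, with the following property.

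Let $g(w)=\frac\lambda2\|w\|^2$ with $0\le\lambda\le\lambda_0$, let $\delta\le\epsilon^{2(r-1)}$, and let $N=n\epsilon^{2(r-1)}\ge1$. For every protocol whose transcript is $(\epsilon,\delta)$-DP for parties $1,\dots,r$, there is a law $P$ on which the population excess risk satisfies
\[
\calE\ge c_0\min\Bigl\{\frac{d_1}{N},\frac1{\sqrt N},\frac1{\lambda N}\Bigr\}.
\]
If also $\epsilon\le\epsilon_0$ and $d_1\ge\min\{\sqrt N,1/\lambda\}$, the same bound holds in the empirical setting for some dataset.
\end{theorem}
The proofs are in Appendices~\ref{pf:fisher}--\ref{pf:low}. Together with the upper bound they give our main result.

\begin{theorem}[Optimal rates]\label{th:main}
Fix $m,k,k_y$, and put
\[
N=\begin{cases}n\epsilon^{2(m-1)}&\text{for logistic or Poisson regression,}\\ n\epsilon^2&\text{for least squares.}\end{cases}
\]
Let $g(w)=\frac\lambda2\|w\|^2$ with $0\le\lambda\le\lambda_0$. Suppose that $\delta\le N/n$, $N\ge\Lambda^2$ and $d_1\ge\min\{\sqrt N,1/\lambda\}$. Then the minimax population excess risk over all $(\epsilon,\delta)$-hybrid private protocols is
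\[
\Theta\Bigl(\min\Bigl\{\frac1{\sqrt N},\frac1{\lambda N}\Bigr\}\Bigr),
\]
with constants depending only on $m,k,k_y$. Algorithm~\ref{alg:main} attains this rate. For $\epsilon\le\epsilon_0$, the same holds for the empirical excess risk.
\end{theorem}
The proof is in Appendix~\ref{pf:main}. Appendix~\ref{sec:ext} applies Lemma~\ref{lem:fisher} to Gaussian linear regression and to multi-party inner products.

\section{Conclusions}
Hybrid privacy permits consistent learning of smooth convex GLMs on vertically partitioned data without cryptography. For logistic, Poisson and least squares regression, a single pass with two-bit IRs attains the minimax rate, and further interaction can improve only the constant. We have not determined how that constant depends on $m$ and $k$, and the empirical lower bound is proved only for $\epsilon$ below a constant. The results are theoretical, and we report no experiments.

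\section*{Broader Impact}
The lower bounds are worst-case statements about information-theoretic privacy of the whole transcript. They do not apply to protocols that rely on computational assumptions, or on private channels and an honest majority. They indicate that such tools become more valuable as parties are added. Under JDP, a party's own weights are not private with respect to its own data and should not be published as they are.

\appendix
\section{Standard Properties Used in the Proofs}
\begin{property}[Matrix inequalities~\cite{bhatia}]\label{p:mat}
The entrywise product $M\circ M'$ of positive semidefinite matrices is positive semidefinite. On positive definite matrices, inversion is decreasing and convex for the semidefinite order $\preceq$.
\end{property}

\begin{property}[Vector contraction~\cite{maurer}]\label{p:con}
Let $f_i$ be real functions and $\Phi_i$ be $\R^2$-valued functions on a countable set, with $|f_i(s)-f_i(s')|\le\|\Phi_i(s)-\Phi_i(s')\|$. For independent uniform signs $\varsigma_i,\varsigma_{ia}$,
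\[
\E\sup_s\sum_i\varsigma_if_i(s)\le\sqrt2\,\E\sup_s\sum_{i,a}\varsigma_{ia}\Phi_i(s)_a .
\]
\end{property}

\begin{property}[Sampling without replacement~\cite{hoeffding,gn}]\label{p:hoef}
The expectation of a convex function of the sum of $p$ vectors drawn from a finite list is no larger without replacement than with replacement.
\end{property}

\section{Proofs of the Results in the Main Text}

\subsection{Proof of Lemma~\ref{lem:ir} [IR schemes]}\label{pf:ir}
\begin{proof}
The probabilities in \eqref{eq:rr} vary by a factor at most $(1+\tau_0)/(1-\tau_0)=e^{\epsilon/2}$. The four symbols and their squares both sum to zero, so $\E\zeta=\tau_0\varphi/2$. Concavity of $\tanh$ gives $2/\tau_0\le9/\epsilon$. The symbols are independent given $\nu$. Hence \eqref{eq:est} satisfies
\[
|\hat h^j|\le H(9/\epsilon)^{m-1},\qquad \E\hat h^j=\operatorname{Re}\sum_\nu c_\nu(y)e^{\mathrm i\omega_\nu(u^1+\dots+u^m)} .
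\]

It remains to bound $H$. Let $f$ be $\beta$-Lipschitz and bounded by $L$ on $[-B,B]$. Reflect it to a $4B$-periodic function, with Fourier coefficients $f_\nu$ at the frequencies $\omega_\nu=\pi\nu/(2B)$. Then $|f_0|\le L$, and Parseval's identity gives $\sum_\nu\omega_\nu^2|f_\nu|^2\le\beta^2$. With the Cauchy--Schwarz inequality this yields
\[
\sum_{\nu\ne0}|f_\nu|\le2\beta B,\qquad |f_\nu|\le\frac{\beta B}{|\nu|},\qquad \sum_{|\nu|>n}|f_\nu|\le\frac{\beta B}{\sqrt n}.
\]
In particular the series converges uniformly to $f$.

(a) With two labels, expand both functions $h(\cdot,y)$ to get $H\le2(L+2\beta B)$. If $h=f(\theta)+c(y)$, the expansions of $h(\cdot,y)$ differ only in the constant term, so $H\le L+2\beta B$. If $h=f(\theta-y)$, take $c_\nu(y)=f_\nu e^{-\mathrm i\omega_\nu y}$, which gives the same bound.

(b) Expand each $h(\cdot,y)$ and keep the terms with $|\nu|\le n$. Then $H\le L+2\beta B(1+\log n)$, and the bias is at most $\beta B/\sqrt n$.

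(c) With $M=2k+k_y$, release $\varphi^1=(u^1-y)/M$ and $\varphi^j=u^j/M$ for $j\ge2$. The estimate $\hat h^j=M\operatorname{Re}\sum_l2\zeta^l/\tau_0$ is unbiased and bounded by $9mM/\epsilon$. Here $L=2mk+k_y$ and $\beta=1$.

In all cases $G\ge(L+\beta k)/\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens} [$\ell_2$-sensitivity of the weights]}\label{pf:sens}
\begin{proof}
With the stated quantities fixed, $q_s^j$ depends on $D^j$ only through record $i_s$. So at most one $q_s^j$ changes, and it changes by at most $2G$. The objective defining $z_t^j$ is $\kappa_t$-strongly convex, where $\kappa_t=\lambda A_t+1/\eta$. Its minimizer is therefore $1/\kappa_t$-Lipschitz in the linear term, and $\|z_t^j-z_t'^j\|\le2tG/\kappa_t$.

\textbf{Case 1:} $\alpha=kG/\sqrt T$. Then $\eta=k/(GT^{3/2})$, and the sum of squares is at most $4G^2\eta^2T^3=4k^2\le\Delta^2$.

\textbf{Case 2:} $\alpha=G^2/(\lambda T)$. Then $\eta=\lambda k^2/(G^2T)$. Since $t^2/\kappa_t\le2/\lambda$, the sum is at most
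\[
\frac{8G^2}\lambda\int_0^\infty\frac{dt}{\lambda t^2/2+1/\eta}
=\frac{8\pi G^2}{\lambda}\sqrt{\frac\eta{2\lambda}}
=\frac{4\sqrt2\,\pi\,kG}{\lambda\sqrt T}\le\Delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:priv} [DP and JDP]}\label{pf:priv}
\begin{proof}
Fix $j$, the public coins, and the data and coins of the other parties. The transcript and everything those parties compute are then functions of $O=(\tilde z_t^j,\zeta_t^j)_{t\le T}$. It suffices to show that $O$ is DP for party $j$.

Let $D,D'$ be $j$-adjacent, and factor the density of $O$ in chronological order. Given the past, including $\tilde z_t^j$, the symbol $\zeta_t^j$ has the same law under both inputs unless $i_t$ is the changed record. That happens at most once, and it contributes at most $\epsilon/2$ to the log-likelihood ratio.

Put $a_t=(z_t^j-z_t'^j)/\sigma$. This is a function of the part of $O$ before step $t$. By Lemma~\ref{lem:sens}, $\sum_t\|a_t\|^2\le\mu^2$ always, where $\mu=\epsilon/(4\sqrt\Lambda)$. Under $D$, the Gaussian factors contribute $M+\frac12\sum_t\|a_t\|^2$, where $M=\sum_t\ip{a_t}{\xi_t^j}$. Successive conditioning gives $\E\exp(sM-\frac{s^2}2\sum_t\|a_t\|^2)=1$, so $\E e^{sM}\le e^{s^2\mu^2/2}$ for all $s$. By Markov's inequality, with probability at least $1-\delta$ the log-likelihood ratio is at most
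\[
\epsilon/2+\mu\sqrt{2\Lambda}+\mu^2/2\le\epsilon\bigl(1/2+\sqrt2/4+1/32\bigr)<\epsilon .
\]
This implies $(\epsilon,\delta)$-DP. Averaging over the fixed coins preserves it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unif} [Gradient error]}\label{pf:unif}
\begin{proof}
Let $Z$ be the supremum of the norm. For a finite dataset, $Z^2$ is a convex function of the vector counting how often each record is drawn. By Property~\ref{p:hoef} we may assume i.i.d.\ sampling. Symmetrization gives
\[
\E Z\le\frac2p\,\E\sup_{v\in\calW,\ \|u\|\le1}\sum_i\varsigma_i\,h(\ip{x_i}{v+e},y_i)\ip{x_i}u .
\]
By continuity, a countable set of pairs $(v,u)$ suffices. Property~\ref{p:con} applies with $\Phi_i=\sqrt2(\beta\ip{x_i}v,L\ip{x_i}u)$. As $\E\|\sum_i\varsigma_ix_i\|\le\sqrt p$, we get $\E Z\le4(L+\beta K)/\sqrt p$. Replacing one record changes $Z$ by at most $2L/p$, so the Efron--Stein inequality gives $\operatorname{Var}Z\le L^2/p$.
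\end{proof}

\subsection{Proof of Theorem~\ref{th:util} [Utility]}\label{pf:util}
\begin{proof}
Vectors without a party index are concatenations. Let $w^*$ minimize $\calL$ on $\calW$. Put $v_t=A_t^{-1}\sum_{s\le t}sz_s\in\calW$, so that $\hat w=v_T$. The noise $e_t=\tilde v_t-v_t=\sigma A_t^{-1}\sum_{s\le t}s\xi_s$ is centered Gaussian with covariance at most $(2\sigma^2/t)I$. It is independent of the data and of the sampled indices. Define
\begin{align*}
D_F(w)&=F(w)-F(w^*)-\ip{\nabla F(w^*)}{w-w^*}\ge0,\\
D_g(w)&=g(w)-g(w^*)+\ip{\nabla F(w^*)}{w-w^*}\ge\tfrac\lambda2\|w-w^*\|^2\qquad(w\in\calW).
\end{align*}
The second inequality holds because $w^*$ also minimizes $g+\ip{\nabla F(w^*)}\cdot$ on $\calW$. Let
\[
Y=D_F(v_T)+\frac1{A_T}\sum_ttD_g(z_t)=F(v_T)-F(w^*)+\frac1{A_T}\sum_tt\bigl(g(z_t)-g(w^*)\bigr).
\]
Convexity of $g$ gives $\calE\le\E Y$.

\textbf{Step 1: regret.}
Fix a party and drop its index. Let $\Phi_t$ be the objective defining $z_t$, which is strongly convex with modulus $\kappa_t=\lambda A_t+1/\eta$. Since $\|q_t\|\le G$, every $z$ with $\|z\|\le k$ satisfies
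\[
\Phi_t(z)+t\ip{q_t}z\ge\Phi_t(z_t)+t\ip{q_t}{z_t}-t^2G^2/(2\kappa_t).
\]
For $t<T$ take $z=z_{t+1}$, so that the left side is $\Phi_{t+1}(z_{t+1})-(t+1)g(z_{t+1})$. For $t=T$ take $z=w^*$. Summing, and using $\Phi_1(z_1)\ge g(z_1)$, gives
\begin{equation}\label{eq:s1}
\sum_tt\bigl[\ip{q_t}{z_t-w^*}+g(z_t)-g(w^*)\bigr]\le\frac{k^2}{2\eta}+\sum_t\frac{t^2G^2}{2\kappa_t}\le3\alpha A_T .
\end{equation}
Indeed, $k^2/(2\eta)=\alpha T^2/2$, and the last sum is at most $\min\{\eta G^2T^3/2,\,TG^2/\lambda\}\le\alpha T^2$. For the concatenated vectors, \eqref{eq:s1} holds with $3m\alpha A_T$ on the right.

\textbf{Step 2: averaging.}
As in~\cite{cutkosky}, write $t(\tilde z_t-w^*)=t(\tilde v_t-w^*)+A_{t-1}(\tilde v_t-\tilde v_{t-1})$, with $A_0=0$. Convexity gives
\[
t\ip{\nabla F(\tilde v_t)}{\tilde z_t-w^*}\ge A_tF(\tilde v_t)-A_{t-1}F(\tilde v_{t-1})-tF(w^*).
\]
The point $v'=\tilde v_t-t\sigma\xi_t/A_t$ is independent of $\xi_t$. With $x$ an independent draw from $P$, it follows that
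\[
t\,\E\ip{\nabla F(\tilde v_t)}{\sigma\xi_t}=t\,\E\ip{\nabla F(\tilde v_t)-\nabla F(v')}{\sigma\xi_t}\le\frac{\beta t^2\sigma^2}{A_t}\E\ip x{\xi_t}^2\le2\beta\sigma^2 .
\]
Summing over $t$ yields
\begin{equation}\label{eq:s2}
\E F(\tilde v_T)-F(w^*)\le\frac1{A_T}\sum_tt\,\E\ip{\nabla F(\tilde v_t)}{z_t-w^*}+\frac{4\beta\sigma^2}T .
\end{equation}

\textbf{Step 3: bias.}
Let $\mathcal G_t$ be generated by $\xi_t$ and by the indices, records and coins used before step $t$. Given $\mathcal G_t$, the next record has law $P$ in the population setting. In the empirical setting it is uniform on the unused records. These form a uniformly random subset of size $n-t+1\ge T$, independent of $e_t$. Write
\[
\nabla F(\tilde v_t)=\E[q_t\mid\mathcal G_t]+b_t+b_t',
\]
where $b_t$ collects the sampling bias and the bias of the IR scheme, and $b_t'$ is the error from clipping.

The bias of the scheme has norm at most $G/\sqrt n$. Apply Lemma~\ref{lem:unif} conditionally on $e_t$, and use $L+\beta K\le\sqrt m\,G$. This gives $\E\|b_t\|^2\le36mG^2/T$. The quantity $\ip{b_t}{z_t-w^*}$ is at most $2K\|b_t\|$. If $\lambda>0$, it is also at most $\|b_t\|^2/\lambda+\frac12D_g(z_t)$. Hence
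\begin{equation}\label{eq:s3}
\E\ip{b_t}{z_t-w^*}\le36m\alpha+\tfrac12\E D_g(z_t).
\end{equation}
Since $|\ip{x^j}{v_t^j}|\le k$, clipping moves party $j$'s inner product by at most $(|\ip{x^j}{e_t^j}|-k)_+\le\ip{x^j}{e_t^j}^2/(4k)$. Summing over $j$ and using $\|x\|\le1$ gives $\E\|b_t'\|\le\beta\sigma^2/(2kt)$. Therefore
\begin{equation}\label{eq:s3b}
t\,\E\ip{b_t'}{z_t-w^*}\le\sqrt m\,\beta\sigma^2 .
\end{equation}

\textbf{Step 4: removing the noise.}
A convex $\beta$-smooth function $f$ on $\R$ satisfies $(f'(a)-f'(b))^2\le2\beta[f(a)-f(b)-f'(b)(a-b)]$. Let $(x,y)$ be an independent draw from $P$, and put $\Gamma=h(\ip x{w^*},y)-h(\ip x{v_T},y)$. Then $\E\Gamma^2\le2\beta\,\E D_F(v_T)$. By convexity and $\E e_T=0$,
\begin{equation}\label{eq:s4}
\begin{split}
\E[F(v_T)-F(\tilde v_T)]&\le\E\ip{\nabla F(w^*)-\nabla F(v_T)}{e_T}=\E[\Gamma\ip x{e_T}]\\
&\le\frac{\E\Gamma^2}{4\beta}+\beta\,\E\ip x{e_T}^2\le\tfrac12\E D_F(v_T)+\frac{2\beta\sigma^2}T .
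\end{split}
\end{equation}

Combining \eqref{eq:s1}--\eqref{eq:s4} gives
\[
\E Y\le39m\alpha+(6+2\sqrt m)\beta\sigma^2/T+\tfrac12\E Y .
\]
Finally, $G\ge\beta k/\epsilon$ implies $\beta\sigma^2/T\le288\,\alpha\Lambda/(\epsilon\sqrt T)$. Since $Y$ is bounded and $T\ge n/2$, the theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fisher} [Information inequality]}\label{pf:fisher}
\begin{proof}
Let $\mathcal F_t$ be generated by the public coins and the first $t$ messages. Given $\mathcal F_t$, the parties' pairs (data, private coins) are independent, and a message changes only the speaker's conditional law. This follows by induction, because conditioning a product measure on a function of one factor changes only that factor.

\textbf{Step 1: a matrix for each party.}
For $j\le r$, let $\mu^j$, $M^j$ and $\Sigma^j=M^j-\mu^j(\mu^j)^\top$ be the mean, second moment matrix and covariance of $X^j$ given $\mathcal F_t$. We show the time index only when needed. Define
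\begin{equation}\label{eq:R}
Q^j=r^2\bigl(\Sigma^j+(r-1)I\bigr)^{-1},\qquad R^j=M^j-(r+1)I+Q^j .
\end{equation}
Then $0\preceq Q^j\preceq2rI$. The identity $s-(r+1)+r^2/(s+r-1)=(s-1)^2/(s+r-1)$ gives
\[
R^j=\mu^j(\mu^j)^\top+(\Sigma^j-I)^2\bigl(\Sigma^j+(r-1)I\bigr)^{-1}\succeq\mu^j(\mu^j)^\top .
\]
At time $0$ we have $\mu^j=0$ and $\Sigma^j=I$, so $R^j=0$.

Both $\mu^j$ and $M^j$ are martingales, and therefore $\E[\Sigma_{t+1}^j\mid\mathcal F_t]\preceq\Sigma_t^j$. Property~\ref{p:mat} and Jensen's inequality give $\E[Q_{t+1}^j\mid\mathcal F_t]\succeq Q_t^j$. Hence
\begin{equation}\label{eq:sub}
\E[R_{t+1}^j\mid\mathcal F_t]\succeq R_t^j .
\end{equation}

\textbf{Step 2: a supermartingale.}
For symmetric matrices put $[W_1,\dots,W_r]=c^\top(W_1\circ\dots\circ W_r)c$. This form is multilinear. By Property~\ref{p:mat}, it is nondecreasing in each argument when the others are positive semidefinite. Let $\Psi^j(W)$ be its value with $W$ in position $j$ and $R^l$ in each position $l\ne j$. Define
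\[
U=[R^1,\dots,R^r]-\sum_{l=1}^r\Psi^l(Q^l).
\]
Since $r\ge2$, every term contains some $R^j$, so $U_0=0$. For each $j\le r$, \eqref{eq:R} gives
\begin{equation}\label{eq:U}
U=\Psi^j\bigl(M^j-(r+1)I\bigr)-\sum_{l\ne j}\Psi^l(Q^l).
\end{equation}
Suppose that $\mathcal F_t$ designates $j$ as the next speaker. Only party $j$'s matrices change at that step. The first term of \eqref{eq:U} is affine in $M^j$, so its expected increment is zero. Each $\Psi^l(Q^l)$ with $l\ne j$ is linear and nondecreasing in $R^j$, so its expected increment is nonnegative by \eqref{eq:sub}. A speaker $j>r$ leaves $U$ unchanged. Thus $U$ is a bounded supermartingale, and $\E U\le0$ at the final time.

From now on all quantities are taken at the final time. Use \eqref{eq:U} with $j=1$, together with $Q^l\preceq2rI$ and $r+1\le2r$. We obtain
\begin{equation}\label{eq:diag}
\E\Psi^1(M^1)\le2r\sum_{l=1}^r\E\Psi^l(I)=2r\sum_{l=1}^r\sum_{i=1}^pc_i^2\,\E\prod_{j\ne l}R^j_{ii}.
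\end{equation}
The conditional expectation in the lemma equals $\sum_ic_iX_i^1\prod_{j\ge2}\mu_i^j$. Its second moment given $\Pi$ is
\[
[M^1,\mu^2(\mu^2)^\top,\dots,\mu^r(\mu^r)^\top]\le\Psi^1(M^1).
\]
So it remains to bound the right side of \eqref{eq:diag}.

\textbf{Step 3: the diagonal entries.}
Let $a_i^j=\E[X_i^j\mid\Pi,X^j_{-i}]$, where $X^j_{-i}$ denotes party $j$'s other bits. Let $\vartheta_i^j=\E[(a_i^j)^2\mid\Pi]\in[0,1]$. For every $u\in\R^p$, the law of total variance gives
\[
u^\top\Sigma^ju\ge\E\bigl[\operatorname{Var}(\ip u{X^j}\mid\Pi,X^j_{-i})\bigm|\Pi\bigr]=u_i^2(1-\vartheta_i^j).
\]
Thus $W=\Sigma^j+(r-1)I$ satisfies $u^\top Wu\ge(r-\vartheta_i^j)u_i^2$. Taking $u$ to be the $i$-th column of $W^{-1}$ shows that $(W^{-1})_{ii}\le1/(r-\vartheta_i^j)$. As $M^j_{ii}=1$,
\[
0\le R^j_{ii}\le-r+\frac{r^2}{r-\vartheta_i^j}=\frac{r\vartheta_i^j}{r-\vartheta_i^j}\le\frac r{r-1}\vartheta_i^j .
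\]
The variables $a_i^1,\dots,a_i^r$ are independent given $\Pi$, and $(r/(r-1))^{r-1}\le3$. Therefore
\begin{equation}\label{eq:prod}
\E\prod_{j\ne l}R^j_{ii}\le3\,\E\prod_{j\ne l}(a_i^j)^2 .
\end{equation}

\textbf{Step 4: privacy.}
By conditional independence, $a=a_i^j$ is also the conditional mean of $X_i^j$ given $\Pi$ and the other bits of \emph{all} parties. Fix those bits. Let $f_\pm$ be the densities of $\Pi$ when $X_i^j=\pm1$, with respect to a common dominating measure. Then $a=(f_+-f_-)/(f_++f_-)$. Since $(1+\tau)/(1-\tau)=e^\epsilon$, DP gives
\[
\E(a-\tau)_+=\frac{1-\tau}2\int(f_+-e^\epsilon f_-)_+\le\frac{(1-\tau)\delta}2 .
\]
The same holds for $-a$. Hence $\E(a^2-\tau^2)_+\le(1+\tau)\E(|a|-\tau)_+\le\delta$, and this remains true after averaging over the fixed bits.

All factors in \eqref{eq:prod} lie in $[0,1]$. Replacing them by $\tau^2$ one at a time gives
\[
\E\prod_{j\ne l}(a_i^j)^2\le\tau^{2(r-1)}+\sum_{j\ne l}\E\bigl((a_i^j)^2-\tau^2\bigr)_+\le\tau^{2(r-1)}+r\delta .
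\]
With \eqref{eq:diag} and \eqref{eq:prod}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test} [Testing]}\label{pf:test}
\begin{proof}
We condition on auxiliary variables that make the inputs independent, a device from information complexity~\cite{bjks}. For $|u|\le1/2$ we have $P_u=(1-|u|)P_0+|u|P_{\operatorname{sgn}u}$. Generate the rows from this mixture, and let $\mathcal U$ be the set of rows drawn from the first component. Put $f=\mathbf 1_{\mathcal A}-1/2$. Since $dP_u/du=\chi P_0$, the product rule gives
\[
\frac d{du}\E_uf=\sum_i\E_u[f\chi(X_i)\mid i\in\mathcal U]=\frac1{1-|u|}\,\E_u\Bigl[f\sum_{i\in\mathcal U}\chi(X_i)\Bigr].
\]
Condition on $\mathcal U$ and on the rows outside it. The remaining bits are independent and uniform, and the protocol is DP in them. As $f$ is a function of $V$ and $|f|=1/2$, Lemma~\ref{lem:fisher} and the Cauchy--Schwarz inequality bound the last expectation by $\frac12\sqrt{\gamma_rp}$ in absolute value. So the derivative is at most $\sqrt{\gamma_rp}$ in absolute value. Integrate over $[-\rho,\rho]$.
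\end{proof}

\subsection{Proof of Theorem~\ref{th:low} [Lower bound]}\label{pf:low}
\begin{proof}
Negating all features if necessary, assume $\psi'(0)<0$. Zeros of a nonzero analytic function are isolated. So we can choose $0<a\le k$ and $L_0,\beta_0>0$ such that on $[-a,a]$ the function $\psi$ is analytic, $\psi'\le-L_0$ and $\psi''\ge\beta_0$, and such that $\psi^{(r)}$ has no zero in $(0,a]$. Put $c=a/r$ and
\begin{gather*}
J=2^{-(r-1)}\int_{[0,c]^{r-1}}\psi^{(r)}(t_2+\dots+t_r)\,dt\ne0,\qquad
\lambda_0=\min\Bigl\{1,\frac{L_0c}{2k^2}\Bigr\},\qquad \beta_1=\beta+\frac{k^2}{c^2},\\
\rho_0=\min\Bigl\{\frac1{12r^{3/2}},\frac{c\beta_0}{|J|}\Bigr\},\qquad
d=\bigl\lfloor\min\{d_1,\sqrt N,1/\lambda\}\bigr\rfloor\ge1,\qquad \rho=\rho_0\sqrt{d/N}.
\end{gather*}
Then $\rho\sqrt d\le\rho_0$. Also $\gamma_rn\le9r^3N$, because $\tau\le\epsilon$ and $\delta\le\epsilon^{2(r-1)}$.

\textbf{Step 1: the distributions.}
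Given $s\in\{\pm1\}^d$, generate a record as follows. Draw a block $b$ uniformly from $\{1,\dots,d\}$, and then draw $(X^1,\dots,X^r)\sim P_{\rho s_b}$. The label is $y_0$. Party~$1$ has the value $(c/k)X^1$ in coordinate $b$. Each party $j$ with $2\le j\le r$ has the value $(c/k)(1+X^j)/2$ in its first coordinate. All other features are zero. Then $\|x\|\le1$, and $|\ip xw|\le a$ for $w\in\calW$.

\textbf{Step 2: reduction to scalar problems.}
Setting the weights of unused coordinates to zero does not increase $\calL$. For $2\le j\le r$, the derivative of $\calL$ in party $j$'s remaining weight is at most $-L_0c/(2k)+\lambda k\le0$. So raising these weights to $k$ does not increase $\calL$ either. Neither change affects $w_1^1,\dots,w_d^1$.

After these changes, put $t_b=cw_b^1/k$ and $o=c\sum_{j=2}^r(1+X^j)/2$. The constraint is $\sum_bt_b^2\le c^2$. Up to an additive constant, the objective is $d^{-1}\sum_bf_b(t_b)$, where
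\[
f_b(t)=\E_{P_{\rho s_b}}\psi(tX^1+o)+\frac{\lambda dk^2}{2c^2}t^2 .
\]
On $[-c,c]$ we have $\beta_0\le f_b''\le\beta_1$, since $\lambda d\le1$. The integral formula for an iterated finite difference gives
\[
f_b'(0)=\rho s_b\,\E_{P_0}[X^2\cdots X^r\psi'(o)]=\rho s_bJ .
\]
Let $t_b^*$ minimize $f_b$ on $[-c,c]$. Then $|t_b^*|\le\rho|J|/\beta_0\le c/\sqrt d$. So $(t_b^*)_b$ is feasible, and hence optimal. Evaluating $f_b$ at $-\rho s_bJ/\beta_1$ shows that $f_b(t_b^*)\le f_b(0)-\rho^2J^2/(2\beta_1)$. If $s_bJt\ge0$, then $f_b(t)\ge f_b(0)$ by convexity. Thus every $w\in\calW$ satisfies
\begin{equation}\label{eq:ass}
\calL(w)-\min_\calW\calL\ge\frac{\rho^2J^2}{2\beta_1}\cdot\frac1d\sum_{b=1}^d\mathbf 1\{s_bJw_b^1\ge0\}.
\end{equation}

\textbf{Step 3: Assouad's argument.}
Draw $s$ uniformly and fix $b$. Condition on the other signs, on the blocks of all records, and on the records outside block $b$. Let $n_b$ be the number of records in block $b$. Flipping one of their bits changes one party's part of one record, so Lemma~\ref{lem:test} applies to the event $\{J\hat w_b^1\ge0\}$. Since $\E\sqrt{n_b}\le\sqrt{n/d}$,
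\[
\mathbb P(s_bJ\hat w_b^1\ge0)\ge\tfrac12\bigl(1-2\rho\sqrt{\gamma_rn/d}\bigr)\ge\tfrac12(1-6r^{3/2}\rho_0)\ge\tfrac14 .
\]
By \eqref{eq:ass}, some $s$ has $\calE\ge\rho_0^2J^2d/(8\beta_1N)$. As $d\ge\frac12\min\{d_1,\sqrt N,1/\lambda\}$, this proves the population bound.

\textbf{Step 4: the empirical setting.}
Sample the dataset from this hard law. Let $\hat\calL=\hat F+g$ be its empirical objective, let $w^*$ minimize $\calL$ on $\calW$, and let $Z=\sup_\calW\|\nabla\hat F-\nabla F\|$. Then
\[
\calL(\hat w)-\calL(w^*)\le\hat\calL(\hat w)-\min_\calW\hat\calL+Z\|\hat w-w^*\| .
\]
The last term is at most $2KZ$. If $\lambda>0$, it is also at most $Z^2/\lambda+\frac12(\calL(\hat w)-\calL(w^*))$. By Lemma~\ref{lem:unif}, for some $C'$ depending only on $\ell,m,k$,
\[
\E\bigl[\hat\calL(\hat w)-\min_\calW\hat\calL\bigr]\ge\tfrac12\E[\calL(\hat w)-\calL(w^*)]-C'\min\Bigl\{\frac1{\sqrt n},\frac1{\lambda n}\Bigr\}.
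\]
Since $N\le n\epsilon^2$, the subtracted term is at most $C'\epsilon\min\{1/\sqrt N,1/(\lambda N)\}$. For small enough $\epsilon_0$, the population bound absorbs it, after decreasing $c_0$. Some dataset attains at least this average.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} [Optimal rates]}\label{pf:main}
\begin{proof}
Lemma~\ref{lem:ir}(a) or (c) gives $G=O(\sqrt{n/N})$, and $\epsilon\sqrt n\ge\sqrt N\ge\Lambda$. The upper bound follows from Theorems~\ref{th:priv} and~\ref{th:util}. For the lower bound, apply Theorem~\ref{th:low} with $r=m$ to $\psi(\theta)=\log(1+e^{-\theta})$ and to $\psi(\theta)=e^\theta$. These are the logistic loss at $y_0=1$ and the Poisson loss $e^\theta-y\theta$ at $y_0=0$. Both are analytic, and neither is a polynomial. For least squares, take $r=2$ and any label $y_0\ne0$.
\end{proof}

\section{Extensions to Other Problems}\label{sec:ext}

\subsection{Gaussian Linear Regression}
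For equal budgets and balanced dimensions, the next result extends the lower bound of~\cite{acc} to arbitrary interaction. It also drops the dependence on the dimension from their condition $\delta(d+\log(1/\delta))\le c\epsilon^2$.

\begin{corollary}\label{cor:gauss}
Let party $2$ hold i.i.d.\ $x_i\sim\mathcal N(0,I_d)$, and let party $1$ hold $y_i=\ip{x_i}w+\xi_i$, with independent $\xi_i\sim\mathcal N(0,1-\|w\|^2)$. Suppose the transcript is $(\epsilon,\delta)$-DP for both parties and $\delta\le\epsilon^2$. Then every estimator computed from one party's view satisfies
\[
\sup_{\|w\|\le1/2}\E\|\hat w-w\|^2=\Omega\bigl(\min\{1,d/(n\epsilon^2)\}\bigr).
\]
\end{corollary}
Party $1$ may also hold independent covariates with zero coefficients, since these act as private coins.

\begin{proof}
The covariance of $(y_i,x_i)$ has unit diagonal and cross-covariance $w$, and it dominates $I/2$. So we can write $(y_i,x_i)=W_i+E_i$ with independent centered Gaussian vectors, where $E_i=(E_{i0},\dots,E_{id})\sim\mathcal N(0,I/2)$. Adding $u$ to $w_b$ has the same effect on the data as giving $E_{i0}$ and $E_{ib}$ covariance $u$. The score of the latter family at $u=0$ is $4\sum_iE_{i0}E_{ib}$.

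Condition on all of $(W_i,E_i)_i$ except the signs of $E_{i0}$ and $E_{ib}$. Apply Lemma~\ref{lem:fisher} to these signs with $c_i=4|E_{i0}E_{ib}|$, relabeling the parties if needed. As $\E\|c\|^2=4n$, every event $\mathcal A$ determined by the view satisfies
\[
\Bigl|\frac{\partial\,\mathbb P_w(\mathcal A)}{\partial w_b}\Bigr|=\Bigl|\E\Bigl[(\mathbf 1_{\mathcal A}-\tfrac12)\,4\sum_iE_{i0}E_{ib}\Bigr]\Bigr|\le\sqrt{\gamma_2n}.
\]
Draw $w$ uniformly from $\{\pm\rho\}^d$, where $\rho=\min\{1/(2\sqrt d),1/(4\sqrt{\gamma_2n})\}$. Flipping one sign changes the law of the view by at most $1/2$ in total variation. So each sign is estimated wrongly with probability at least $1/4$, and the risk is at least $d\rho^2/4$. Finally, $\gamma_2\le72\epsilon^2$.
\end{proof}

\subsection{Multi-party Inner Products}
\begin{corollary}
Let $m$ parties hold $X^1,\dots,X^m\in\{\pm1\}^n$, and let the transcript be $(\epsilon,\delta)$-DP for each. For every estimate $\hat S$ of $S=\sum_i\prod_jX_i^j$ computed from one party's view, there is an input with
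\[
\E|\hat S-S|\ge\tfrac1{16}\min\bigl\{n,\sqrt{n/\gamma_m}\bigr\}-\sqrt n .
\]
\end{corollary}
\begin{proof}
Let $\rho=\min\{1/2,1/(4\sqrt{\gamma_mn})\}$. Draw a uniform sign $s$, and draw the rows i.i.d.\ from $P_{s\rho}$. By Lemma~\ref{lem:test}, $s\hat S\le0$ with probability at least $1/4$. Hence $\E|\hat S-s\rho n|\ge\rho n/4$. Also $\E|S-s\rho n|\le\sqrt n$, and the triangle inequality finishes the proof.
\end{proof}
Randomized response by the other $m-1$ parties has error at most $\sqrt n\,\tau^{-(m-1)}$. It is therefore optimal among all interactive protocols up to a factor $O(m)$, provided that $m\delta\le\tau^{2(m-1)}$ and that $\gamma_m$ lies between $1/n$ and a small absolute constant.

\end{document}
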